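# Tracking a Moving Optimum in Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit optimization of arbitrary Lipschitz losses on $[0,1]^d$, where the learner competes with a sequence of points of path length at most $P$. Running a switching bandit algorithm on a grid gives regret $\tilde O(T^{\frac{d+2}{d+3}}(1+P)^{\frac1{d+3}})$. We show that, for oblivious losses, the minimax regret is
$$T^{\frac{d+1}{d+2}+o(1)}(1+P)^{\frac1{d+2}}.$$
A path of length $P$ is therefore essentially no harder to follow than $P$ jumps. When the benchmark is the sequence of minimizers, we attain this rate without knowing $P$. We also prove that an environment which reacts to the learner can force the slower rate. Our algorithm searches with nested urns and boosts the small gains that they produce.

## 1 Introduction

A seller adjusting a price, or an engineer tuning a machine, chooses from a continuum of actions and sees only the result of the chosen one. The response can have several local optima and can fluctuate strongly between rounds. Yet the best action often moves gradually, so its past positions say something about where to look next.

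The standard measure of such movement is the *path length* $P$ of the comparator sequence (Zinkevich, 2003). For convex losses and full information, the optimal regret is of order $\sqrt{T(1+P)}$ (Zhang et al., 2018). For convex losses and bandit feedback, Zhao et al. (2021) obtained $T^{3/4}(1+P)^{1/2}$. Liu et al. (2025) improved this to $T^{2/3}(1+P)^{1/3}$ for known $P$, up to logarithms and factors depending on the dimension.

Without convexity, the static rate is $T^{(d+1)/(d+2)}$ (Kleinberg, 2004; Kleinberg et al., 2008). A path of length $P$ can be followed on a grid of mesh $\varepsilon$ with $O(P/\varepsilon)$ switches. Hence Exp3.S (Auer et al., 2002) has regret $\tilde O(\varepsilon T+\sqrt{T\varepsilon^{-d}(1+P/\varepsilon)})$. For $P\ge1$, the best choice of $\varepsilon$ gives
$$\tilde O\big(T^{\frac{d+2}{d+3}}P^{\frac1{d+3}}\big).\tag{1}$$
To our knowledge, no better path-length bound was known.

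### 1.1 Outline and contributions

*What is the minimax regret of Lipschitz bandits in terms of path length?* We determine the exponents of both $T$ and $P$ in every dimension. For $d=1$, the rate improves from $T^{3/4}P^{1/4}$ to $T^{2/3+o(1)}P^{1/3}$, which was previously available only under convexity. There are two main obstacles.

**Paying locally for local moves.** The analysis behind (1) charges a search of the whole grid for each step of length $\varepsilon$. Theorem 4 shows that this charge is unavoidable in a reactive environment. A better algorithm must exploit the fact that the path is fixed in advance.

**An irregular advantage.** The comparator may beat the learner by different amounts at different times, possibly on a very uneven set of rounds. The learner knows neither how finely nor how long to search a region before abandoning it.

Section 2 fixes the model and Section 3 describes the algorithm. Section 4 states the results and Section 5 explains the main argument. Complete proofs are in Appendices A–D.

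### 1.2 Related work

**Non-stationary bandits on a continuum.** The closest results measure non-stationarity in other ways. Héliou et al. (2020, 2021) use the total variation $V$ of the losses, as in Besbes et al. (2014), and the later paper obtains regret of order $T^{(d+2)/(d+3)}V^{1/(d+3)}$. Nguyen et al. (2025) extend the significant shifts of Suk and Kpotufe (2022) to Lipschitz bandits. For $d=1$ and an unknown number $\tilde L$ of shifts, they obtain $\tilde O(\tilde L^{1/3}T^{2/3})$. A recent preprint (arXiv:2612.11488) considers Hölder drift of the gaps.

**Oblivious and reactive environments.** The two models have been contrasted for adaptation to an unknown number of switches (Marinov and Zimmert, 2021; Qian and Wei, 2026; Zhang, 2026). Our separation holds even when the budget is known.

**Tools.** We use the following ideas from earlier work.

- Reinforcing an option after each success is the randomized Pólya urn (Durham et al., 1998).
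- Chains of learners that improve on their predecessors appear in online submodular maximization (Streeter and Golovin, 2008) and in memory-bounded prediction (Peng and Zhang, 2023).
- Our two-option subroutine is Exp3-IX (Kocák et al., 2014), analyzed as in Neu (2015).
- To handle unknown $P$ we use random replays (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021). As in Nguyen et al. (2025), shorter replays use coarser spatial resolutions.

### 1.3 Notations

Let $\mathcal X=[0,1]^d$, let $\|\cdot\|$ be the sup norm, and put $\theta=\frac{d+1}{d+2}$. The letter $C$ denotes constants depending only on $d$, which may change between occurrences. We assume $T\ge16$ and write $\Lambda=\lceil\log_2T\rceil+1$. Define
$$\kappa_T=\begin{cases}\exp\big(C\sqrt{\ln T\,\ln\ln T}\big),&d=1,\\ \exp\big(C(\ln\ln T)^2\big),&d\ge2.\end{cases}$$
In both cases $\kappa_T=T^{o(1)}$. A *dyadic interval* is a set of the form $\{j2^a+1,\dots,(j+1)2^a\}$.

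## 2 Problem setting

The environment fixes 1-Lipschitz losses $f_1,\dots,f_T:\mathcal X\to[0,1]$ in advance. In round $t$ the learner plays $x_t$ and observes $Y_t\in[0,1]$, whose conditional mean given the past and $x_t$ is $f_t(x_t)$.

Our algorithms replace $Y_t$ by a Bernoulli variable with mean $Y_t$. In their analysis we may therefore assume that
$$Y_t=\mathbf 1\{\xi_t\le f_t(x_t)\},$$
where the $\xi_t$ are independent and uniform on $[0,1]$.

### 2.1 Path length and dynamic regret

For a fixed sequence $u=(u_1,\dots,u_T)$ in $\mathcal X$, let
$$P(u)=\sum_{t<T}\|u_{t+1}-u_t\|,\qquad R_T(u)=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).$$
We write $R_T^*=\mathbb E\sum_t(f_t(x_t)-\min f_t)$. The smallest path length of a sequence of minimizers is denoted by $P^*$. Path lengths never exceed $T-1$.

### 2.2 Comparison with other non-stationarity measures

The variation $V=\sum_t\sup_x|f_{t+1}(x)-f_t(x)|$ can be linear in $T$ while $P^*=0$.

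Path length can also be more informative when the two are equal. Take $d=1$ and $f_t(x)=|x-u_t|$, where $u_t$ sweeps back and forth at speed $P/T$ and $P\ge1$. Then $V\asymp P$. Every fixed action loses at least order $n^2P/T$ over $n\le T/P$ rounds, so a significant shift occurs about every $(T/P)^{3/4}$ rounds. Up to logarithms, the guarantees based on variation and on significant shifts both evaluate to $T^{3/4}P^{1/4}$. Ours is $T^{2/3+o(1)}P^{1/3}$.

## 3 Algorithm NUB: Nested Urns with Boosting

We first solve a search problem with binary feedback, then use the solution to improve a bandit policy repeatedly.

**Definition 1 (Pursuit game).** Let $N\le T$, and let $r\in[1/(8T),1/4]$ be a power of two. A target path $v_1,\dots,v_N\in\mathcal X$ and a set $G\subseteq\{1,\dots,N\}$ are fixed in advance and hidden. At step $s$ the pursuer probes $y_s\in\mathcal X$ and receives a bit $h_s$. A bit equal to 1 is a *hit*. An adversary chooses the bits adaptively, subject to one rule:
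$$s\in G\ \text{ and }\ \|y_s-v_s\|\le r\quad\Longrightarrow\quad h_s=1.\tag{2}$$

Hits away from the target count as well, although they may mislead the pursuer. We extend the game to $2^{\Lambda-1}$ steps, with a motionless target and no further hits.

**Scales.** Choose radii $r=r_0<r_1<\dots<r_D=1$ with ratios $g_k=r_k/r_{k-1}$ as follows. For $d=1$, take $g_D,g_{D-1},\dots$ all equal to $2^{\lceil\sqrt{\Lambda\ln\Lambda}\rceil}$. For $d\ge2$, take $2,4,16,256,\dots$, squaring each time. In both cases stop when the product reaches $1/r$, and reduce the last ratio $g_1$ so that the product is exactly $1/r$. Then $g_{k-1}\le g_k^d$.

At level $k\ge1$, a point $c$ has $K_k=(2g_k)^d$ *children*. To obtain them, cut the cube of radius $r_k$ around $c$ into cubes of side $r_{k-1}$, and clip their centers coordinatewise to $\mathcal X$. Every point of $\mathcal X$ within $r_k$ of $c$ is within $r_{k-1}/2$ of a child.

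**Nested urns.** For a dyadic interval $I$, define the following procedure.

> **Algorithm 1: $\mathrm{Run}(k,c,I)$.**
>
> If $k=0$, propose $c$ at every step of $I$. The run *succeeds* if it is credited with a hit.
>
> If $k\ge1$, maintain $\Lambda$ parallel tracks $a=0,\dots,\Lambda-1$. Each track has its own urn, which initially holds one ball for each child of $c$. Track $a$ cuts $I$ into dyadic intervals $J$ of length $\min(2^a,|I|)$. On each $J$ in turn, it does the following.
> 1. Draw a ball uniformly, with replacement. Let $c'$ be its child.
> 2. Execute a fresh $\mathrm{Run}(k-1,c',J)$.
> 3. If that run succeeds, add a ball for $c'$.
>
> The run *succeeds* if some track records at least $K_k$ successes.

The pursuer also maintains $\Lambda$ tracks. Track $a$ executes a fresh $\mathrm{Run}(D,0,I)$ on each dyadic interval $I$ of length $2^a$. Thus exactly $\Lambda^{D+1}$ level-0 runs are in progress at every step. The pursuer selects one uniformly, probes its proposal, and credits any hit to that run alone.

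**Proposition 1 (Pursuit guarantee).** There is a number $1\le\lambda\le\kappa_T$, depending only on $T$ and $d$, such that in every pursuit game
$$\mathbb E\sum_{s=1}^Nh_s\ \ge\ \frac{|G|}{\lambda}-(1+P(v))\,r^{-d}.$$

**Stages and blocks.** NUB takes an accuracy $\varepsilon\in[T^{-1/2},1]$. Put $\eta=1/(160\Lambda\lambda)$ and $\rho_i=(1-\eta)^i$. Let $Q$ be the first index with $\rho_Q\le\varepsilon$. For $0\le i\le Q$, define
$$p_i=\frac{1/\rho_i}{\sum_{j=0}^Q1/\rho_j},\qquad\gamma_i=\eta\rho_i,\qquad\iota=\ln\frac{4(Q+1)T^2}{\eta},\qquad b=\Big\lceil\frac{12\iota}{\eta^3\varepsilon^2}\Big\rceil.$$
Time is cut into $N=\lfloor T/b\rfloor$ blocks of $b$ rounds. Any remaining rounds are played arbitrarily. Each stage $i$ makes a proposal $z_t^i$ in every round.

> **Algorithm 2: NUB$(\varepsilon)$.**
>
> Stage 0 always proposes $z_t^0=0$. Each stage $i\ge1$ draws $\Delta_i$ uniformly from the powers of two in $[\rho_i/4,1]$. It starts its own pursuer, with radius $\Delta_i/4$ and one step per block.
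>
> At the start of block $s$, each stage $i\ge1$ obtains a probe $y_s^i$ from its pursuer and sets $\tilde L^i(0)=\tilde L^i(1)=0$. Each round $t$ of the block proceeds as follows.
> 1. For $i=1,\dots,Q$, draw $A_t^i\in\{0,1\}$ with probabilities $w_t^i(a)\propto e^{-\gamma_i\tilde L^i(a)}$. Set $z_t^i=z_t^{i-1}$ if $A_t^i=0$, and $z_t^i=y_s^i$ otherwise.
> 2. Draw an *owner* $o_t\sim p$ independently. Play $z_t^{o_t}$ and observe $Y_t$.
> 3. If $i=o_t\ge1$, add $Y_t/(w_t^i(A_t^i)+\gamma_i)$ to $\tilde L^i(A_t^i)$.
>
> At the end of the block, compute $\hat M_s^i=\frac1{p_ib}\sum_{t\in\text{block }s}Y_t\mathbf 1\{o_t=i\}$ for all $i$. Give pursuer $i$ the bit
> $$h_s^i=\mathbf 1\{\hat M_s^{i-1}-\hat M_s^i\ge\Delta_i/2\}.$$

**Replays.** When $P^*$ is unknown, we first run NUB as if the optimum were static. We check its performance against shorter copies started at random times. Appendix C specifies this algorithm, which we call Ada-NUB.

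## 4 Main results

The lower bound comes from concatenating stationary instances.

**Theorem 1 (Lower bound).** For every $P\in[0,T-1]$ and every learner, some oblivious environment with $P^*\le P$ has
$$R_T^*\ge\tfrac1{256}\,T^{\frac{d+1}{d+2}}(1+P)^{\frac1{d+2}}.$$

Our main result is that general paths are no harder, up to the factor $\kappa_T$.

**Theorem 2 (Upper bound against every comparator).** For every oblivious environment, every $\varepsilon\in[T^{-1/2},1]$ and every $u$, NUB$(\varepsilon)$ satisfies
$$R_T(u)\le\kappa_T\big(\varepsilon T+(1+P(u))\,\varepsilon^{-d-1}\big).$$
In particular, for $P\in[0,T-1]$ and $\varepsilon=((1+P)/T)^{1/(d+2)}$,
$$\sup_{u:\,P(u)\le P}R_T(u)\le2\kappa_T\,T^{\frac{d+1}{d+2}}(1+P)^{\frac1{d+2}}.$$

Against the minimizers, no tuning is needed.

**Theorem 3 (Adaptive upper bound).** Ada-NUB uses only $T$ and $d$. In every oblivious environment it satisfies
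$$R_T^*\le\kappa_T\,T^{\frac{d+1}{d+2}}(1+P^*)^{\frac1{d+2}}.$$

Call an environment *reactive* if $f_t$ may depend on earlier actions, earlier observations and private randomness. Such an environment can force the rate (1).

**Theorem 4 (Reactive environments).** For every $P\in(0,T]$ there is a reactive environment with 1-Lipschitz losses and Bernoulli feedback such that $P^*\le P$ surely, and every learner has
$$R_T^*\ge\tfrac1{28}\,T^{\frac{d+2}{d+3}}P^{\frac1{d+3}}.$$

Theorem 2 also contains the known rate for total variation, up to $\kappa_T$.

**Corollary 1 (Total variation).** If the variation is at most a known $V\le T$, then NUB can be tuned so that
$$R_T^*\le\kappa_T\big(T^{\frac{d+1}{d+2}}+T^{\frac{d+2}{d+3}}V^{\frac1{d+3}}\big).$$

*Proof.* Start a new segment whenever the variation accumulated in the current one would exceed $\varepsilon$. On each segment, let $u_t$ minimize the segment's first loss. Then $P(u)\le V/\varepsilon$ and $f_t(u_t)\le\min f_t+2\varepsilon$. Apply Theorem 2 with $\varepsilon=\max\{T^{-1/(d+2)},(V/T)^{1/(d+3)}\}$. ∎

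## 5 Proof intuition of Theorem 2

This section is informal and ignores subpolynomial factors.

### 5.1 Nesting tolerates movement

Suppose that one of $K$ options succeeds whenever it is drawn. An urn then collects $K$ successes in $O(K\ln K)$ expected draws, whatever the other options do. A single urn over $n$ cells of a line thus needs the target to stay in one cell for about $n$ steps of $G$.

Now group the cells into $\sqrt n$ regions. An urn inside one region needs only $\sqrt n$ steps. An outer urn over the regions needs $\sqrt n$ inner runs. The total is still $n$ steps, but the target may now cross about $\sqrt n$ cells during the search. With more levels, it may cross almost the whole line.

Each run commits to a region for a whole interval. A reactive target could evade it, but an oblivious one cannot. The parallel tracks supply the unknown lengths of these intervals.

### 5.2 Small gains can be boosted

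For stage $i$, let $G$ be the set of blocks in which the comparator beats stage $i-1$ by at least $\Delta_i$. Earlier stages never see the feedback of later ones, so $G$ is independent of the random choices of pursuer $i$. Each hit certifies a gain of order $\Delta_i$. By Proposition 1, stage $i$ removes a fraction of the remaining regret, and repeating this brings the regret per round down to $\varepsilon$.

A stage with regret $\rho$ per round only needs estimates of accuracy $\rho$. It can therefore make do with a share $\varepsilon/\rho$ of the rounds, at a cost of $\varepsilon T$.

Finally, a unit of movement costs $\Delta^{-d}$ hits. Each is worth $\Delta$ per round over $\varepsilon^{-2}$ rounds. For $\Delta\ge\varepsilon$ the product is at most $\varepsilon^{-d-1}$.

## 6 Conclusion

We identified the minimax exponents of path-length regret for Lipschitz bandits, and showed that they depend on whether the environment is oblivious. Two questions remain. Our bounds differ by the subpolynomial factor $\kappa_T$, and we do not know whether it can be made polylogarithmic. Also, Theorem 3 adapts to the path length of the minimizers, whereas the optimal rate against arbitrary comparators uses a known budget.

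## A Proof of Proposition 1

For an interval $I$, let $\ell(I)$ be the path length of $(v_s)_{s\in I}$.

**Lemma 1 (A suitable time scale).** Let $I$ be a dyadic interval of the game with $|G\cap I|\ge W\ge2$. Call a dyadic subinterval *heavy* if it contains at least $W$ points of $G$. Then $I$ has at least $|G\cap I|/(2\Lambda W)$ heavy subintervals of one common length.

*Proof.* The interval $I$ is heavy and singletons are not. So each point of $G\cap I$ lies in a non-heavy half of a heavy subinterval. Each heavy subinterval accounts for fewer than $2W$ points in this way. Hence there are at least $|G\cap I|/(2W)$ heavy subintervals, and they have at most $\Lambda$ different lengths. ∎

Set $W_0=\Lambda^{D+1}$ and $W_k=20\Lambda K_k(1+\ln K_k)W_{k-1}$. Call $\mathrm{Run}(k,c,I)$ *well placed* if

- $\|v_s-c\|\le r_k$ for every $s\in I$;
- $|G\cap I|\ge W_k$;
- $\ell(I)\le r_{k-1}/2$, when $k\ge1$.

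**Lemma 2 (Success of a run).** Conditionally on everything preceding its start, a well-placed run succeeds with probability at least $1/2$.

*Proof.* We use induction on $k$. A level-0 run is selected independently at each step with probability $1/W_0$. With probability at least $1-1/e$ it is selected at some step of $G\cap I$, and then (2) gives it a hit.

Let $k\ge1$ and write $K=K_k$. Choose a child $c^*$ within $r_{k-1}/2$ of the first target position in $I$. Since $\ell(I)\le r_{k-1}/2$, the target stays within $r_{k-1}$ of $c^*$ throughout $I$.

By Lemma 1, some track has at least $10K(1+\ln K)$ intervals $J$ with $|G\cap J|\ge W_{k-1}$. If $k\ge2$, discard those with $\ell(J)>r_{k-2}/2$. The number discarded is at most
$$r_{k-1}/r_{k-2}=g_{k-1}\le g_k^d\le K.$$
Call the remaining intervals *useful*. There are at least $9K(1+\ln K)$ of them, and they are determined by $G$, $v$ and $I$. For each useful $J$, $\mathrm{Run}(k-1,c^*,J)$ is well placed.

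Let $X$ count the useful intervals at whose start this track has fewer than $K$ successes. At the start of such an interval, the urn holds fewer than $2K$ balls. Let $j\in\{1,\dots,K\}$ be the number of balls for $c^*$. By induction, the conditional probability that $c^*$ is drawn and its run succeeds is at least $j/(4K)$.

Award a score of $1/j$ when this happens. Each interval counted by $X$ has conditional expected score at least $1/(4K)$. Each award increases $j$, so the total score is at most $\sum_{j\le K}1/j\le1+\ln K$. Therefore $\mathbb EX\le4K(1+\ln K)$.

If the run fails, $X$ counts every useful interval. By Markov's inequality, failure has probability at most $4/9$. ∎

**Conclusion.** Let $H=\sum_sh_s$. Runs in one track occupy disjoint intervals. By induction, a successful level-$D$ run therefore contains at least
$$n:=K_1\cdots K_D=2^{dD}r^{-d}$$
hits.

By Lemma 1, one of the pursuer's tracks has at least $|G|/(2\Lambda W_D)-1$ intervals containing $W_D$ or more points of $G$. This is trivially true if $|G|<W_D$. At most $2g_DP(v)$ of these intervals have path length above $r_{D-1}/2=1/(2g_D)$. The runs on the others are well placed, so Lemma 2 gives
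$$\mathbb EH\ge\frac n2\Big(\frac{|G|}{2\Lambda W_D}-1-2g_DP(v)\Big)\ge\frac{|G|}{\lambda_1}-\lambda_2(1+P(v))r^{-d},$$
where $\lambda_1=4\Lambda W_D/n$ and $\lambda_2=2^{dD}g_D$.

Since $H\ge H/\lambda_2$, the claimed inequality holds for every $\lambda\ge\lambda_1\lambda_2$. We let $\lambda$ be the largest value of $\lambda_1\lambda_2$ over admissible $r$.

It remains to bound $\lambda$. We have $\ln K_k\le C\Lambda$, so
$$\ln(\lambda_1\lambda_2)\le CD\ln\Lambda+\ln g_D.$$
For $d=1$, we have $D\le C\sqrt{\Lambda/\ln\Lambda}$ and $\ln g_D\le C\sqrt{\Lambda\ln\Lambda}$. For $d\ge2$, we have $D\le C\ln\Lambda$ and $g_D=2$. In both cases $\lambda\le\kappa_T$. ∎

## B Proof of the upper bound (Theorem 2)

The definitions give $\varepsilon/2\le\rho_Q\le\varepsilon$ and $1/\rho_Q\le\sum_j1/\rho_j\le1/(\eta\rho_Q)$. Hence $p_i\ge\eta\rho_Q/\rho_i$, and
$$\sum_ip_i\rho_i\le(Q+1)\varepsilon,\qquad p_ib\gamma_i^2\ge b\eta^3\varepsilon^2/4\ge3\iota.\tag{3}$$
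Also $Q\le1+\eta^{-1}\ln T$. Each of $Q+1$, $1/\eta$ and $b\varepsilon^2$ is thus bounded by a fixed polynomial in $\Lambda\lambda$. The pursuers' radii are admissible, since $\Delta_i/4\ge\varepsilon/32\ge1/(8T)$.

If $b>T$, the trivial bound $R_T(u)\le b$ proves the theorem. We assume from now on that $N\ge1$.

### B.1 Estimates within a block

Define the block averages
$$F_s(x)=\frac1b\sum_{t\in\text{block }s}f_t(x),\qquad M_s^i=\frac1b\sum_{t\in\text{block }s}f_t(z_t^i).$$

**Lemma 3 (Concentration event).** There is an event $\mathcal E$ of probability at least $1-\eta/T$ on which, for every block $s$,
$$|\hat M_s^i-M_s^i|\le\gamma_i\qquad(0\le i\le Q),\tag{4}$$
$$\hat M_s^i\le\min\{M_s^{i-1},F_s(y_s^i)\}+5\gamma_i\qquad(1\le i\le Q).\tag{5}$$

*Proof.* Fix $i$ and $s$, and drop the index $i$ from $p,\gamma,w,A,\tilde L$. The variable $X_t=Y_t\mathbf 1\{o_t=i\}$ lies in $[0,1]$. Given the past and the proposals, its mean is $pf_t(z_t^i)$ and its variance is at most $p$. By Bernstein's inequality for martingales and (3), inequality (4) fails with probability at most $2e^{-pb\gamma^2/3}\le2e^{-\iota}$.

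For (5), let $\tilde\ell_t(a)=X_t\mathbf 1\{A_t=a\}/(w_t(a)+\gamma)$. Write $\phi_t(0)=f_t(z_t^{i-1})$ and $\phi_t(1)=f_t(y_s^i)$. The inequality $x/(1+x)\le\ln(1+x)$ gives
$$e^{\gamma\tilde\ell_t(a)}\le1+\gamma X_t\mathbf 1\{A_t=a\}/w_t(a).$$
Given the past and $z_t^{i-1}$, the right side has mean $1+\gamma p\phi_t(a)\le e^{\gamma p\phi_t(a)}$. Apply Markov's inequality to the resulting supermartingale. With probability at least $1-2e^{-\iota}$, at the end of the block,
$$\tilde L(a)\le p\sum_t\phi_t(a)+\iota/\gamma\qquad(a=0,1).\tag{6}$$

Exponential weights with nonnegative losses satisfies
$$\sum_t\langle w_t,\tilde\ell_t\rangle\le\tilde L(a)+\frac{\ln2}\gamma+\frac\gamma2\sum_t\langle w_t,\tilde\ell_t^{\,2}\rangle.$$
Here $\langle w_t,\tilde\ell_t\rangle=X_t-\gamma\sum_a\tilde\ell_t(a)$ and $\langle w_t,\tilde\ell_t^{\,2}\rangle\le\sum_a\tilde\ell_t(a)$. Hence
$$pb\,\hat M_s^i\le\tilde L(a)+\frac{\ln2}\gamma+\frac{3\gamma}2\big(\tilde L(0)+\tilde L(1)\big).$$
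By (3), $\ln2/\gamma\le\iota/\gamma\le\gamma pb/3$. In particular (6) gives $\tilde L(a)\le4pb/3$. Substituting,
$$\hat M_s^i\le\frac1b\sum_t\phi_t(a)+\frac{14}3\gamma,$$
which implies (5). A union bound over at most $(Q+1)T$ pairs $(i,s)$ finishes the proof. ∎

### B.2 Progress made by one stage

Let $v_s$ be the value of $u_t$ in the first round of block $s$. Then $P(v)\le P(u)$. Define
$$e_i=\frac1N\,\mathbb E\sum_s\big(M_s^i-F_s(v_s)\big),\qquad\beta=20\eta=\frac1{8\Lambda\lambda}.$$

**Lemma 4 (Contraction).** For $1\le i\le Q$,
$$e_i\le(1-\beta)e_{i-1}+0.9\,\beta\rho_i+\zeta,\qquad\text{where }\ \zeta=\frac{32^d(1+P(u))\,\varepsilon^{1-d}}N.$$

*Proof.* Write $\Delta=\Delta_i$, $\gamma=\gamma_i$ and $h_s=h_s^i$. Note that $\gamma_{i-1}\le2\gamma$, $7\gamma\le\Delta/4$ and $\mathbb P(\mathcal E^c)\le\gamma$. Let
$$a_s=M_s^{i-1}-F_s(v_s),\qquad G=\{s:a_s\ge\Delta\},\qquad H=\sum_sh_s.$$

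*Hits give gains.* On $\mathcal E$, inequalities (4) and (5) give $M_s^{i-1}-M_s^i\ge-6\gamma$. If moreover $h_s=1$, then (4) gives $M_s^{i-1}-M_s^i\ge\Delta/2-3\gamma$. Off $\mathcal E$, the difference is at least $-1\ge\Delta h_s/2-3/2$. Taking expectations,
$$e_{i-1}-e_i\ge\frac{\mathbb E[\Delta H]}{2N}-7.5\,\gamma.\tag{7}$$

*Rule (2) holds on $\mathcal E$.* Suppose that $s\in G$ and $\|y_s^i-v_s\|\le\Delta/4$. Since $F_s$ is 1-Lipschitz,
$$\hat M_s^{i-1}-\hat M_s^i\ge M_s^{i-1}-F_s(y_s^i)-7\gamma\ge\tfrac34\Delta-7\gamma\ge\tfrac12\Delta.$$
Thus $h_s=1$.

*The set $G$ is fixed in advance.* Represent the random choices of the algorithm by independent seeds. Stage $j$ uses only the proposals of stage $j-1$ and the rounds owned by $j$ or $j-1$. In each round, the point played is the owner's proposal. By induction on $j$, the whole trajectory of stage $j$ is a function of $(o_t)$, $(\xi_t)$ and the seeds of stages up to $j$.

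Now condition on $\Delta$ and on all other randomness except the seed of pursuer $i$. Then $G$ is fixed, and $h_s$ is a fixed function of the probe $y_s^i$. Modify this function by setting it to 1 wherever (2) requires. This defines a pursuit game. Let $H'$ be the number of hits that the same seed obtains in it.

On $\mathcal E$ the modification never affects the actual trajectory, so $H'=H$. Hence $\mathbb E[\Delta H]\ge\mathbb E[\Delta H']-N\gamma$. Proposition 1 and the bound $\Delta\ge\varepsilon/8$ now give
$$\mathbb E[\Delta H]\ge\frac{\mathbb E[\Delta|G|]}\lambda-N\zeta-N\gamma.\tag{8}$$

*Averaging over $\Delta$.* The variables $a_s\le1$ are independent of $\Delta$, which is uniform on at most $2\Lambda$ values. If $a_s\ge\rho_i/2$, one of these values lies in $(a_s/2,a_s]$. Therefore
$$\mathbb E[\Delta|G|]\ge\frac1{4\Lambda}\,\mathbb E\sum_sa_s\mathbf 1\{a_s\ge\rho_i/2\}\ge\frac N{4\Lambda}\Big(e_{i-1}-\frac{\rho_i}2\Big).\tag{9}$$

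Combining (7)–(9) gives $e_{i-1}-e_i\ge\beta(e_{i-1}-\rho_i/2)-\zeta-8\gamma$. Since $8\gamma=0.4\,\beta\rho_i$, the lemma follows. ∎

### B.3 Conclusion of the proof

We have $e_0\le1=\rho_0$, and
$$(1-\beta)\rho_{i-1}\le(1-\beta)(1+2\eta)\rho_i\le(1-0.9\beta)\rho_i.$$
By Lemma 4 and induction, $e_i\le\rho_i+\zeta/\beta$ for all $i$.

The owner of a round is independent of that round's proposals. So the regret over the $N$ blocks, against the comparator equal to $v_s$ on block $s$, is $Nb\sum_ip_ie_i$. Replacing this comparator by $u$ adds at most $bP(u)$. The final incomplete block adds at most $b$. Using (3),
$$R_T(u)\le(Q+1)\varepsilon T+\frac{32^d\,b}\beta(1+P(u))\varepsilon^{1-d}+b(1+P(u)).$$
Recall that $Q+1$, $1/\beta$ and $b\varepsilon^2$ are polynomial in $\Lambda\lambda$, and note that $\varepsilon^{-2}\le\varepsilon^{-d-1}$. The theorem follows after enlarging the constant in $\kappa_T$. ∎

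## C Proof of the adaptive bound (Theorem 3)

Pad the losses with zeros so that $T=2^L$. This at most doubles $T$ and leaves $P^*$ unchanged. Fix a sequence of minimizers with path length $P=P^*$, and write $\delta_t(x)=f_t(x)-\min f_t\ge0$.

Let $\mathcal A_k$ be NUB with horizon $2^k$ and accuracy $2^{-k/(d+2)}$. For $k<4$, let it play any fixed point. With $\kappa_T$ as in Theorem 2, put
$$\sigma_k=\big(2\kappa_T+7\sqrt{\ln T}\big)2^{k\theta},\qquad B_k=T2^{-k}\sigma_k.$$
By Theorem 2, $\mathcal A_k$ has regret at most $(1+\ell)\sigma_k$ against any comparator of path length $\ell$. Note that $B_k\le B_{k-1}\le2B_k$.

### C.1 The algorithm

> **Algorithm 3: Ada-NUB.**
>
> Run episodes $m=L,L-1,\dots,0$ until the horizon is reached. Each episode has a fresh clock, fresh randomness and a counter $Z=0$. Episode $m$ proceeds as follows.
> 1. Each level $k\in\{0,\dots,m\}$ cuts time into windows of length $2^k$. Each window is *active* independently with probability $q_k=B_m/B_k$. In an active window, level $k$ runs a fresh copy of $\mathcal A_k$. Level $m$ is always active.
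> 2. In round $t$, after the active copies have made their proposals, draw an owner $o_t$ uniformly from $\{0,\dots,m\}$. Play the owner's proposal if it is active, and that of level $m$ otherwise. Give each active level $k$ the feedback $Y_t\mathbf 1\{o_t=k\}$.
> 3. Write $S_j(I)=\sum_{t\in I}Y_t\mathbf 1\{o_t=j\}$. When an active window $I$ of level $k$ ends, *flag* it if $S_j(I)-S_k(I)\ge3\sigma_k$ for some level $j>k$ active on $I$. For each flag, add $\sigma_k/q_k$ to $Z$.
> 4. End the episode once $Z\ge Z_m:=8(L+1)^2B_m$.

Episode 0 has no flags, so it lasts until the horizon.

### C.2 Preliminary bounds

Fix an episode $m$ and condition on the history before it. For the analysis, let it continue for $T$ rounds, ignoring step 4 and using zero losses beyond the true horizon. Let $\tau$ be the round at which step 4 would end it, with $\tau=T$ if there is none. Define
$$R_k(I)=\sum_{t\in I}\delta_t(x_t)\,\mathbf 1\{o_t=k,\ \text{level }k\text{ is active}\}.$$
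The proposal of level $m$ and the event $\{t\le\tau\}$ are determined before $o_t$ is drawn. Hence the expected regret of the episode is at most
$$(m+1)\,\mathbb ER_m([1,\tau])+\sum_{k<m}\mathbb ER_k([1,\tau]).\tag{10}$$

Given the owners, a copy of $\mathcal A_k$ faces the oblivious losses $f_t\mathbf 1\{o_t=k\}$. Different copies use different seeds and different variables $\xi_t$, so they are conditionally independent.

Let $k^*$ be the largest $k$ with $2^k\le T/(1+P)$. For $k\le\min(m,k^*)$, summing the guarantee of $\mathcal A_k$ over windows gives
$$\mathbb ER_k([1,T])\le q_k(T2^{-k}+P)\sigma_k\le2B_m.\tag{11}$$

For each level $j$, the variables
$$\mathbf 1\{o_t=j\}(Y_t-\delta_t(x_t))-\frac{\min f_t}{m+1}$$
are martingale differences bounded by 2 in absolute value. Apply Azuma's inequality and a union bound over at most $2T$ windows and $L+1$ levels. On an event $\mathcal E'$ of probability at least $1-T^{-2}$, all their sums over a window $I$ are at most $\sqrt{40|I|\ln T}$ in absolute value. For a window of level $k$, this is at most $\sigma_k$.

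So on $\mathcal E'$, if $I$ is a level-$k$ window on which levels $k$ and $j>k$ are active,
$$\big|S_j(I)-S_k(I)-(R_j(I)-R_k(I))\big|\le2\sigma_k.\tag{12}$$

### C.3 Episodes with $m\le k^*$

By (10) and (11), the episode has expected regret at most $4(L+1)B_m$.

By (12), on $\mathcal E'$ a flagged window $I$ of level $k$ has $R_j(I)\ge\sigma_k$ for some $j>k$. On that event, therefore,
$$Z\le\sum_{k<m}\ \sum_{I\text{ of level }k}\frac{\mathbf 1\{I\text{ is active}\}}{q_k}\sum_{j>k}R_j(I).$$
The activation of a level-$k$ window is independent of $R_j$ for $j>k$. By (11), the right side has mean at most $(L+1)^2B_m$. So step 4 ends the episode with probability at most $1/8+T^{-2}\le1/4$.

Episode $m\le k^*$ is thus reached with probability at most $4^{m-k^*}$. Since $B_m\le2^{k^*-m}B_{k^*}$, these episodes contribute at most $8(L+1)B_{k^*}$ in total.

### C.4 Episodes with $m>k^*$

Condition on the owners. Condition also on the activations and seeds of the levels above $k^*$, and on the $\xi_t$ of the rounds that they own.

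Call a window $I$ of level $k\le k^*$ *costly* if $R_j(I)\ge9\sigma_k$ for some $j>k^*$. Call it *exposed* if, in addition, the minimizers have path length at most 1 within $I$. Give it weight $\sigma_k$. Both properties are determined by the conditioning.

**Exposed windows end the episode.** For an exposed window $I$ of level $k$, let
$$X_I=\mathbf 1\{I\text{ is active and }R_k(I)\le4\sigma_k\}.$$
These variables are conditionally independent. By Markov's inequality, $X_I$ has conditional mean at least $q_k/2$. By (12), on $\mathcal E'$ every window with $X_I=1$ is flagged. Since $\theta\ge1/2$, the product $\sigma_kB_k$ is nondecreasing in $k$. Hence
$$\sigma_k/q_k=\sigma_kB_k/B_m\le\sigma_m\le B_m.$$

Let $t^\circ$ be the first round by which the completed exposed windows have total weight at least $4Z_m$. If there is no such round, let $t^\circ=T$, so that $\tau\le t^\circ$ trivially. Otherwise, the sum of $X_I\sigma_k/q_k$ over these windows has conditional mean at least $2Z_m$. By the Chernoff bound, it is below $Z_m$ with probability at most $e^{-Z_m/(4B_m)}\le T^{-2}$. Therefore
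$$\mathbb P(\tau>t^\circ)\le2T^{-2}.\tag{13}$$

**Regret up to $t^\circ$.** Cover $[1,t^\circ]$ by windows of level $k^*$. Repeatedly split every costly window that meets $[1,t^\circ]$ into its two halves. This process terminates, because windows of level 0 are never costly. Every final window meeting $[1,t^\circ]$ is non-costly, and is either an original window or half of a split one. So for every $j>k^*$,
$$R_j([1,t^\circ])\le9B_{k^*}+18\times(\text{total weight of the split windows}).$$
Each split window is of at least one of three kinds:

- It is exposed and ends before $t^\circ$. These have total weight below $4Z_m$.
- It contains $t^\circ$. There is at most one such window per level.
- Its path length exceeds 1. There are at most $P$ such windows per level.

The last two kinds have total weight at most $(L+1)(1+P)\sigma_{k^*}\le(L+1)B_{k^*}$. Since $B_m\le B_{k^*}$, we obtain $R_j([1,t^\circ])\le CL^2B_{k^*}$.

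Together with (10), (11) and (13), this bounds the expected regret of the episode by $CL^3B_{k^*}$.

### C.5 Conclusion of the proof

There are at most $L$ episodes with $m>k^*$, so $R_T^*\le CL^4B_{k^*}$. Since $2^{k^*}>T/(2(1+P))$,
$$B_{k^*}\le2\big(2\kappa_T+7\sqrt{\ln T}\big)T^\theta(1+P)^{1-\theta}.$$
Enlarging the constant in $\kappa_T$ proves the theorem. ∎

## D Proofs of the lower bounds

Both constructions use Bernoulli feedback.

### D.1 Proof of Theorem 1

This is the standard hidden-bump argument. Take $S=\lfloor P\rfloor+1$ segments of length $n=\lfloor T/S\rfloor$, and use zero losses afterwards.

Let $\omega=2\lceil n^{1/(d+2)}\rceil$ and $\varepsilon=1/(8\omega)$. Cut $\mathcal X$ into $K=\omega^d$ equal cubes with centers $c_1,\dots,c_K$. On each segment, independently draw $i$ uniformly and use the loss
$$\tfrac12-(\varepsilon-\|x-c_i\|)_+.$$
Then $P^*\le S-1\le P$.

Fix a segment and condition on the earlier history. Let $N_i$ count the plays at distance less than $\varepsilon$ from $c_i$. Write $\mathbb E_i$ for the expectation under index $i$, and $\mathbb E_0$ for that under the constant loss $1/2$. The Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ is at most $4\varepsilon^2\mathbb E_0N_i$. By the inequalities of Pinsker and Jensen,
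$$\frac1K\sum_i\mathbb E_iN_i\le\frac nK+n\varepsilon\sqrt{\frac{2n}K}\le\frac{3n}4.$$
The expected regret on the segment is thus at least $\varepsilon n/4\ge n^\theta/128$.

Sum over the segments, and use $n\ge T/(2S)$ and $S\ge(1+P)/2$. This gives the claimed bound on average over the indices, and hence for some fixed choice of them. ∎

### D.2 Proof of Theorem 4

We construct an environment in which the feedback is a sequence of fair coins, although some action is better than $1/2$.

**Construction.** Let $\omega=\lceil(T/P)^{1/(d+3)}\rceil$ and $\varepsilon=1/(4\omega)$. Choose one of the $K=\omega^d$ grid cubes of side $1/\omega$ uniformly at random. Let $c^+$ and $c^-$ be its center shifted by $\pm\varepsilon$ in the first coordinate, and put
$$\varphi(x)=\big(1-\|x-c^+\|/\varepsilon\big)_+-\big(1-\|x-c^-\|/\varepsilon\big)_+.$$
This function is $1/\varepsilon$-Lipschitz, takes values in $[-1,1]$, and vanishes outside the interior of the chosen cube.

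The environment keeps a private uniform sign $\chi\in\{\pm1\}$ and a number $w$, initially 0. In round $t$ it uses the loss
$$f_t(x)=\frac12+\frac{\chi\,\varepsilon\,\varphi(x)}{2(1+\chi w)}.$$
It then replaces $w$ by $w'=w+\varepsilon\varphi(x_t)(2Y_t-1)$. If $|w'|\ge1/2$, it *resets*: it sets $w=0$ and draws a fresh sign. As soon as the number of resets exceeds $2\omega P$, it *shuts down* and uses the constant loss $1/2$ forever.

Before shutdown we have $|w|<1/2$. So $f_t$ is 1-Lipschitz, takes values in $[0,1]$, and has minimum at most $1/2-\varepsilon/3$. Its minimizer is $c^+$ or $c^-$, according to $\chi$. Each reset moves the minimizer by at most $1/(2\omega)$, so $P^*\le P$.

**The feedback is uninformative.** Condition on the cube and on the learner's seed. We claim that, given the past observations, the current sign equals $\chi$ with probability $(1+\chi w)/2$. This holds initially and after each reset.

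Given $\chi$, an observation that leads to $w'$ has probability
$$\frac12\cdot\frac{1+\chi w'}{1+\chi w}.$$
The joint probability of $\chi$ and this observation is therefore $(1+\chi w')/4$. Summing over $\chi$ shows that the observation has probability $1/2$, and Bayes' rule preserves the claim. After shutdown the observations are also fair.

Thus the $Y_t$ are independent fair bits, whichever cube was chosen. It follows that $\mathbb E\sum_tf_t(x_t)=T/2$. It also follows that the actions are independent of the cube, so
$$\mathbb E\sum_t\varphi(x_t)^2\le T/K.$$

**Shutdown is unlikely.** Given the cube, the seed and the past observations, each increment of $w$ before shutdown has mean zero and variance $\varepsilon^2\varphi(x_t)^2$. So $w^2$ grows by $\varepsilon^2\varphi(x_t)^2$ in conditional expectation, while each reset lowers it by at least $1/4$. The expected number of resets is therefore at most
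$$\frac{4\varepsilon^2T}K=\frac T{4\omega^{d+2}}.$$
By Markov's inequality, shutdown has probability at most $T/(8P\omega^{d+3})\le1/8$.

Since $\min f_t\le1/2$ always, and $\omega\le2(T/P)^{1/(d+3)}$,
$$R_T^*\ge\frac78\cdot\frac{\varepsilon T}3=\frac{7T}{96\,\omega}\ge\frac1{28}\,T^{\frac{d+2}{d+3}}P^{\frac1{d+3}}.\qquad∎$$
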